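# Misspecified Phase Retrieval with Non-Negative Generative Priors: The Sample Complexity Without a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a unit vector $x\in\mathbb R^n$ from Gaussian measurements passed through an unknown link, when $x$ lies in the range of an $L$-Lipschitz generative model on a $k$-dimensional ball of radius $r$. Liu, Wang and Liu showed that roughly $K=k\log(Lr)$ samples suffice, given exact projections onto the range and a starting vector with constant correlation to $x$. They argued that the second requirement is mild if the model has non-negative outputs. We determine how much non-negativity provides. For $\mathrm{polylog}\,n\le K\le n/\mathrm{polylog}\,n$ and every even link in their class, the sample complexity without a warm start is
$$\Theta\Big(\sqrt{nK\log(n/K)}\Big).$$
Two projections attain this bound. No algorithm improves on it with $\exp(K/\mathrm{polylog}\,n)$ adaptive projections and unlimited computation, even from noiseless magnitudes. We also determine how the complexity depends on $\|x\|_1$.

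## 1 Introduction

Phase retrieval (PR) asks for a signal $x\in\mathbb R^n$ from magnitudes $y=|a^Tx|$, where we take $a$ to be standard Gaussian. When the response of the detector is unknown, one uses the single index model (SIM)
$$y=f(a^Tx), \tag{1}$$
with a possibly random link $f$. Misspecified phase retrieval [4] is the case
$$\nu:=\mathrm{Cov}[y,(a^Tx)^2]>0. \tag{2}$$

Following [5], suppose that $x$ lies in the range of a generative model $G$ of complexity $K=k\log(Lr)$. Liu, Wang and Liu [1] recover $x$ from $O(K\log m)$ samples using projections onto this range, where $m$ is the sample size. This compares favorably with the quadratic sample sizes of efficient methods for sparse PR. Their theorem assumes, however, that some iterate $w$ satisfies
$$x^Tw\ge c_0 \tag{3}$$
for a constant $c_0>0$. In Remark 3 of [1], they support (3) by observing that generative models for images can be given non-negative outputs.

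Non-negativity fixes the sign of $x^Tw$, but not its size. In this paper, we keep non-negativity, drop (3), and find the resulting sample complexity up to constant factors.

### 1.1 Related Work

**Initialization without generative priors:** Unconstrained spectral methods use order $n$ samples [13]. For non-negative PCA, Montanari and Richard [8] start from the all-ones vector, in a limit where the signal has positive density. Cone-constrained PCA [9] assumes a correlated start. For sparse PR, one can use a sparse leading eigenvector [3] or one large coordinate [10]. Our algorithm combines these starting vectors. Wang, Lou and Pananjady [11] study initialization and hardness for PCA over unions of subspaces.

**PR and SIM with generative priors:** Random expansive networks have a favorable landscape [7]. For general Lipschitz models, the guarantees with about $K$ samples either concern a global optimizer [3] or assume a warm start [1, 2, 6]. Finding that start is left open in [2], which also appeals to non-negativity. The information-theoretic lower bounds for related models [2, 12] are of order $K$, and cannot be larger because exhaustive search succeeds. To our knowledge, earlier work left our problem anywhere between $K$ and $n$.

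**Techniques:** Second moment calculations like that in Lemma 3 appear in [13, 14]. Geometrically weighted sums of sparse vectors are used for lower bounds in [18]. Lemma 1 is a version of a theorem of Anari, Jain, Koehler, Pham and Vuong [15], for which we include a short proof. We apply it through the classical device of duplicate variables [16]. The random point set in Lemma 6 follows the idea of [17], and encoding a point set in a generative model follows [12].

### 1.2 Contributions

- We show that for $s=\|x\|_1^2$, two projections achieve error $O(\sqrt{K/m})$ once $m\gtrsim K+\min\{s\log(en/s),\,nK/s\}$. A variant that runs in polynomial time, apart from the projections, needs at most $O(K\sqrt n)$ samples.
- Our main result is a lower bound matching the first of these bounds. It applies to every even link, and to every algorithm that makes at most $\exp(K/\log^{10}n)$ calls to the generative model.
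- Maximizing over $s$ gives the threshold $\sqrt{nK\log(n/K)}$. Non-negativity therefore permits recovery from far fewer than $n$ samples, but cannot replace (3) at the sample size of [1].

## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal S_+$ for the non-negative unit vectors in $\mathbb R^n$, and $B^k(r)$ for the ball of radius $r$ in $\mathbb R^k$. The vectors $e_t$ form the standard basis, and $\mathbf 1$ is the all-ones vector. Positive constants $C,c$ may change from line to line, and $n$ is sufficiently large.

### 2.2 Setup

- The model $G:B^k(r)\to\mathcal S_+$ is $L$-Lipschitz, and $x\in\mathrm{Range}(G)$.
- We assume $Lr\ge n^2$, in line with the polynomial scaling in [1], and $K:=k\log(Lr)\le n$.
- We observe $m$ independent samples from (1), with $a\sim\mathcal N(0,I_n)$.
- For upper bounds, we assume (2) and $\|y\|_{\psi_1}\le K_y$. Constants may depend on $\nu$ and $K_y$, for which bounds are known.
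- For lower bounds, the link is *even*: $f(t)$ and $f(-t)$ have the same law. It may be known to the algorithm. Every link in the experiments of [1] is even.
- A *$T$-call algorithm* accesses $G$ through at most $T$ adaptive calls. A call returns either a value $G(z)$ or an exact projection
$$\mathcal P_G(q)\in\arg\max_{u\in\mathrm{Range}(G)}q^Tu .$$
The tie-breaking rule is part of the instance. Randomness and all other computation are unrestricted. The output is a unit vector $\hat x$.

## 3 Algorithm

Clip each $y_i$ to $[-\tau,\tau]$ for a large constant $\tau$, and call the result $\tilde y_i$. Let $V'$ and $V$ be the averages of $\tilde y_i(a_ia_i^T-I_n)$ over the first and second halves of the sample.

**Algorithm 1.**

*First step.* Use one of the following options.

- **Option A.** Let $d\le n$ be the largest integer with $d\log(en/d)\le cm$. Let $\hat u$ maximize $u^TV'u$ over $d$-sparse $u\in\mathcal S_+$. Normalize $\hat u+\mathbf 1/\sqrt n$ to obtain $w^{(0)}$, and set $w^{(1)}=\mathcal P_G(Vw^{(0)})$.
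- **Option B.** Compute $u=\mathcal P_G(Vw)$ for each $w\in\{e_1,\dots,e_n,\mathbf 1/\sqrt n\}$. Let $w^{(1)}$ be the result with the largest $u^TVu$.

*Second step.* Output $\hat x=\mathcal P_G(Vw^{(1)})$.

Option A makes two calls in total, but searches over supports. Option B makes $n+2$ calls and otherwise runs in polynomial time.

## 4 Theoretical Results

All proofs are in the supplementary material.

**Theorem 1.** *Let $s=\|x\|_1^2$ and $m\le n^2$. Suppose that*
$$m\ge C\Big(K+\min\Big\{s\log\frac{en}{s},\ \frac{nK}{s}\Big\}\Big)\ \text{ for Option A},\qquad m\ge CK\min\Big\{s,\frac ns\Big\}\ \text{ for Option B}.$$
*Then $\|\hat x-x\|\le C\sqrt{K/m}$ with probability $1-e^{-\Omega(K)}$.*

The algorithm does not need to know $s$. If $s$ is small, then $x$ is nearly sparse and can be estimated without $G$. If $s$ is large, then $x$ has correlation $\sqrt{s/n}$ with $\mathbf 1/\sqrt n$. The next theorem shows that no algorithm improves on the better of these two strategies.

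**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $K\ge\log^{11}n$, and let $s$ be an integer with $K\log^2n\le s\le n/\log^{10}n$. Suppose that*
$$m\le c\min\Big\{s\log\frac ns,\ \frac{nK}{s}\Big\},\qquad T\le\exp\big(K/\log^{10}n\big).$$
*For every even link and every $T$-call algorithm, there are $G$ and $x\in\mathrm{Range}(G)$, with $s\le\|x\|_1^2\le 9s/4$, such that*
$$\mathbb P\Big(|x^T\hat x|\le 1/\sqrt{\log n}\Big)\ge0.9 .$$

**Corollary 1.** *Let $\log^{11}n\le K\le n/\log^{20}n$ and $2\le T\le\exp(K/\log^{10}n)$. Fix an even link with $\nu>0$ and sub-exponential $y$. The least $m$ for which some $T$-call algorithm achieves $\|\hat x-x\|\le1/2$, with probability at least $1/2$ on every instance, is*
$$\Theta\Big(\sqrt{nK\log(n/K)}\Big).$$

This follows because $s\log(en/s)$ increases, $nK/s$ decreases, and they have the same order at $s=\lfloor\sqrt{nK/\log(n/K)}\rfloor$. This value is admissible in Theorem 2.

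**Remark 1.** Theorem 2 covers both steps of the method in [1], including its data-dependent starting column and random restarts. When $K\ll n^{1/3}$, the threshold exceeds even $K^2$. For signals with $\|x\|_1^2\asymp n$, on the other hand, Theorem 1 confirms the intuition of [1].

**Remark 2.** The allowed value of $\log T$ is optimal up to logarithmic factors. With $e^{O(K)}$ evaluations, one can maximize $u^TVu$ over a net of the range. Then $O(K)$ samples suffice by Lemma 2.

**Remark 3.** When $m\gg K$, the data identify $x$ among the points of the range, so Fano's inequality cannot prove Theorem 2. We instead use the fact that a projection only compares values of a linear functional. We show that the posterior obeys a tail bound close to that of the prior, for all linear functionals simultaneously. A fixed set of $e^{O(K)}$ decoys then outscores $x$ on every call.

## 5 Conclusion and Future Work

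Without a warm start, non-negative generative priors require order $\sqrt{nK\log(n/K)}$ samples. Between two calls and nearly exponentially many, this order does not change.

The lower bound concerns black-box access to the Lipschitz class of [1]; we do not claim that the hard model is a small network. We have not optimized the logarithmic restrictions on the parameters. It remains open whether the $K\sqrt n$ bound of Option B can be substantially improved in polynomial time when $K\ll\sqrt n$.

---

# Supplementary Material

## A Auxiliary Results

### A.1 General Auxiliary Results

We use the following standard facts [19, 20].

- **Bernstein's inequality.** A sum of $m$ independent variables of $\psi_1$-norm at most $B$ is within $CB(\sqrt{mt}+t)$ of its mean, with probability at least $1-2e^{-t}$.
- **VC approximation.** Fix a law on $\mathbb R^n$, a Borel set $S$ and an integer $M$. There are $M$ points in the support whose empirical measure is within $C\sqrt{n/M}$ of the law on every intersection of $S$ with a halfspace.
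- **Divergences.** The divergence $D_2(P\|Q)=\log\int(dP/dQ)^2dQ$ dominates $\mathrm{KL}(P\|Q)$ and is weakly lower semicontinuous. For bounded $\psi$, we have $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\psi$.

For a function on $\{\pm1\}^d$, write $\partial_jF=\frac12(F|_{\sigma_j=1}-F|_{\sigma_j=-1})$.

**Lemma 1** (cf. [15]). *Let $\sigma$ have law proportional to $e^F$ on $\{\pm1\}^d$. Suppose that $W=(\partial_i\partial_jF)_{i,j}$ has norm at most $1/10$ at every point. Then $\mathrm{Var}(u^T\sigma)\le2\|u\|^2$ for all $u$.*

*Proof.* Put $m_j=\tanh\partial_jF$ and $\mathcal Lh=\sum_j(\sigma_j-m_j)\partial_jh$. This operator is self-adjoint, and
$$\mathbb E[h\mathcal Lh]=\sum_j\mathbb E[(1-m_j^2)(\partial_jh)^2].$$
It suffices to show that its least positive eigenvalue $\lambda$ is at least $1/2$.

Let $h$ be a corresponding eigenfunction, $g_i=\partial_ih$, and $M_{ji}=\partial_im_j$. Apply the rule $\partial_i(\alpha\beta)=\alpha\,\partial_i\beta+\beta\,\partial_i\alpha-2\sigma_i\,\partial_i\alpha\,\partial_i\beta$ to $\mathcal Lh=\lambda h$. This gives
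$$\lambda g_i=g_i+\mathcal Lg_i-\sum_jM_{ji}g_j+2\sigma_i\sum_jM_{ji}\partial_jg_i .$$
Multiply by $g_i$, sum over $i$, take expectations, and complete the square in $\partial_jg_i$:
$$(\lambda-1)\mathbb E\|g\|^2\ge-\mathbb E[g^TMg]-\mathbb E\sum_{i,j}\frac{g_i^2M_{ji}^2}{1-m_j^2}.$$
Since $\log\mathrm{sech}^2$ is 2-Lipschitz, the mean value theorem gives $M_{ji}=(1-m_j^2)W_{ji}(1+\zeta_{ji})$ with $|\zeta_{ji}|\le5|W_{ji}|$. Every row and column of $W$ has squared norm at most $0.01$. Hence $\|M\|\le0.15$ by the Schur test, and $\sum_jM_{ji}^2/(1-m_j^2)\le0.03$. Thus $\lambda\ge1/2$. ∎

### A.2 Auxiliary Results for Our Setup

Let $\tilde\nu=\mathrm{Cov}[\tilde y,(a^Tx)^2]$. Since $|y-\tilde y|\le y^2/\tau$, we have $\tilde\nu\ge\nu/2$ for a large constant $\tau$. Moreover, $\mathbb EV=\mathbb EV'=\tilde\nu xx^T$. The next lemma is the projected power estimate of [1, 2], with clipping removing the factor $\log m$.

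**Lemma 2.** *Let $CK\le m\le n^2$ and $\varepsilon=\sqrt{K/m}$. Let $\mathcal W$ be a set of at most $n+1$ unit vectors independent of $V$. With probability $1-e^{-\Omega(K)}$,*
$$|u^TVu-\tilde\nu(x^Tu)^2|\le C\varepsilon,\qquad\|\mathcal P_G(Vw)-x\|\le\frac{C\varepsilon}{x^Tw}$$
*for all $u\in\mathrm{Range}(G)$ and all $w\in\mathcal W\cup\mathrm{Range}(G)$ with $x^Tw>0$.*

*Proof.* Put $E=V-\tilde\nu xx^T$. Bernstein's inequality on a net of the sphere gives $\|E\|\le Cn/\sqrt m$. The range has an $n^{-2}$-net of size at most $e^{3K}$, and $n^{-2}\|E\|\le C/m$. A union bound over pairs of points from this net and $\mathcal W$ gives, uniformly,
$$|u^TEu|\le C\varepsilon,\qquad|w^TE(u-x)|\le C\varepsilon\|u-x\|+C\varepsilon^2 .$$
For $u=\mathcal P_G(Vw)$, optimality gives $\frac{\tilde\nu}2(x^Tw)\|u-x\|^2\le w^TE(u-x)$. Solving the quadratic inequality proves the claim. ∎

## B Proof of Theorem 1 (Guarantees for Algorithm 1)

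By Lemma 2, it suffices to show that $x^Tw^{(1)}\ge1/2$.

*Option A.* Non-negativity always gives $x^Tw^{(0)}\ge\frac12\sqrt{s/n}$. If $m\ge CnK/s$, Lemma 2 then gives $\|w^{(1)}-x\|\le1/2$.

Otherwise $m\ge Cs\log(en/s)$, so $d\ge\min\{2s,n\}$. The entries of $x$ outside its $d$ largest have squared norm at most $s/d$, and there are none if $d=n$. Some $d$-sparse $u\in\mathcal S_+$ therefore has $(x^Tu)^2\ge1/2$.

Bernstein's inequality and a union bound over supports give $|u^TV'u-\tilde\nu(x^Tu)^2|\le\tilde\nu/8$ for all $d$-sparse unit vectors, with probability $1-e^{-\Omega(m)}$. Hence $x^T\hat u\ge1/2$ and $x^Tw^{(0)}\ge1/4$. Lemma 2 again gives $\|w^{(1)}-x\|\le1/2$.

*Option B.* Since $\|x\|_\infty\|x\|_1\ge1$, one starting vector has correlation at least $\max\{s^{-1/2},\sqrt{s/n}\}$ with $x$. Its image is within $1/2$ of $x$, so has correlation at least $7/8$. The selected vector thus satisfies $(x^Tw^{(1)})^2\ge49/64-C\varepsilon\ge1/4$, and the inner product is non-negative. ∎

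## C Proof of Theorem 2 (Lower Bound)

It suffices to treat $y=|a^Tx|$, from which any even link can be simulated. Put
$$\ell=\log n,\quad b=\lfloor n/s\rfloor,\quad R=\lceil\ell^9\rceil,\quad\kappa=\lfloor K/1000\rfloor,\quad\eta=e^{-\kappa/(2000R)}.$$
The hypotheses give $m\le2c\min\{s\log b,Kb\}$, $m\le s\ell$ and $T\eta=o(1)$. All vectors in the construction are supported on the first $sb$ coordinates, and we ignore the others.

**The prior.** Divide the coordinates into $s$ blocks of size $b$. Let $\mu$ be the law of $u/\|u\|$, where
$$u=\sum_{i\ge0}3^{-i}e_{\tau_i}\in\mathbb R^b$$
and the digits $\tau_i$ are independent and uniform on $\{1,\dots,b\}$. Draw $v_1,\dots,v_s$ independently from $\mu$, and set
$$v=(v_1,\dots,v_s),\qquad x=v/\sqrt s.$$
The infinitely many digits prevent noiseless measurements from revealing $x$ too early.

Since $1\le\|v_j\|_1\le3/2$, we have $s\le\|x\|_1^2\le9s/4$. Every coordinate of $v$ has the same mean $p\in[1/b,3/(2b)]$. By Cauchy–Schwarz,
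$$\mathbb E(\theta^Tv_j)^2\le\tfrac32p\|\theta\|^2\qquad(\theta\in\mathbb R^b).\tag{4}$$

**A surrogate model.** Write $\mathcal Y=(a_i,y_i)_{i\le m}$. For a set $J$ of blocks, let $\delta=|J|/s$, and let $x_J$ be $x$ with all other blocks set to zero. Let $P_J$ be the law of $(x_J,\mathcal Y)$. Let $Q_J$ be its law when the observations are instead
$$y_i=\big|a_i^Tx_J+\sqrt{1-\delta}\,\xi_i\big|,$$
with independent standard normal $\xi_i$.

### C.1 Useful Lemmas for Theorem 2

We first show that the blocks outside $J$ behave like noise.

**Lemma 3.** *If $61/b\le\delta\le1/\log b$, then*
$$D_2(P_J\|Q_J)\le Cm\delta/b+3e^{-\delta s},\qquad I(x_J;\mathcal Y)\le D_2(P_J\|Q_J)+2m\delta^2 .$$

*Proof.* Put $g=a^Tx_J$ and $w=(x-x_J)/\sqrt{1-\delta}$. Both models have $y=|g+\sqrt{1-\delta}\,\xi|$, and $\xi=a^Tw$ in the true one. Temporarily replace $a^Tw$ by $\gamma a^Tw+\sqrt{1-\gamma^2}\,\zeta$, where $\gamma<1$ and $\zeta$ is an independent standard normal. By Mehler's formula, the likelihood ratio of one sample given $x$ is
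$$\sum_{i\ge0}\gamma^ih_i(a^Tw)\,\mathbb E_{Q_J}[h_i(\xi)\mid g,y],$$
where the $h_i$ are the orthonormal Hermite polynomials. Let $w'$ be an independent copy of $w$, and let $\varrho=w^Tw'\ge0$. Taking second moments and letting $\gamma\uparrow1$ gives
$$e^{D_2(P_J\|Q_J)}\le\mathbb E\,\Phi(\varrho)^m,\qquad\Phi(\varrho)=\sum_i\beta_i\varrho^i,$$
where $\beta_i=\mathbb E_{Q_J}\big(\mathbb E_{Q_J}[h_i(\xi)\mid g,y]\big)^2\le1$. Moreover,
$$\sqrt{1-\delta}\;\mathbb E_{Q_J}[\xi\mid g,y]=y\tanh\frac{yg}{1-\delta}-g .$$
The right side is at most $C|g|(1+y^2)$ in absolute value, so $\beta_1\le C\delta$.

Write $\varrho=Y/s'$, where $s'=s-|J|$, $Y=\sum_{j\notin J}Z_j$ and $Z_j=v_j^Tv_j'$. The $Z_j$ are independent, lie in $[0,1]$, and have mean $bp^2\le3/b$.

*The event $Y\le s/2$.* Here
$$\Phi(\varrho)^m\le\exp\big(\Lambda(\delta Y/s+Y^2/s^2)\big),\qquad\Lambda=Cm\le\tfrac14s\log b.$$
This bound is increasing and convex in $Y$. We may therefore replace $Y$ by $X\sim\mathrm{Bin}(s,3/b)$ in its expectation.

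The values $X\le\delta s$ contribute at most $\mathbb Ee^{2\Lambda\delta X/s}\le e^{12\Lambda\delta/b}$. A value $X=\rho s>\delta s$ has probability at most $(3e/(b\rho))^X$ and exponent at most $\frac12X\rho\log b$. The inequality
$$\tfrac12\rho\log b\le\log(b\rho/3)-2$$
holds at $\rho=\delta$ and $\rho=1$, and hence between them by concavity. These values contribute at most $\sum_{j>\delta s}e^{-j}\le2e^{-\delta s}$.

*The event $Y>s/2$.* This event has probability at most $(6e/b)^{s/2}$, and we use $\Phi(\varrho)\le1/(1-\varrho)$.

Consider two unnormalized blocks $u,u'$ whose digits first differ at index $i$, where they equal $t$ and $t'$. Both $u_t-u'_t$ and $u'_{t'}-u_{t'}$ are at least $3^{-i}/2$. By non-negativity, $u_tu'_{t'}-u'_tu_{t'}\ge9^{-i}/4$. Lagrange's identity then gives $1-Z_j\ge81^{-i}/162$.

Put $\lambda=2m/s'$. For small $c$ we have $81^\lambda\le b/2$, so
$$\mathbb E(1-Z_j)^{-\lambda}\le\sum_{i\ge0}b^{-i}(162\cdot81^i)^\lambda\le2\cdot162^\lambda .$$
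The AM–GM inequality gives $\mathbb E(1-\varrho)^{-2m}\le2^s162^{2m}$. By Cauchy–Schwarz, this event contributes at most $(24e/b)^{s/4}162^m\le e^{-s}$. The first claim follows.

*Mutual information.* Let $P^0$ make $x_J$, the $a_i$ and the $y_i$ all independent, with their true marginals. A single pair $(g,y)$ has the same law under $P_J$ and $Q_J$. Hence
$$I(x_J;\mathcal Y)\le\mathrm{KL}(P_J\|P^0)=\mathrm{KL}(P_J\|Q_J)+mI(g;y).$$
Mehler's formula gives $I(g;y)\le\log\sum_{i\text{ even}}\delta^i\le2\delta^2$. ∎

Partition the blocks into $R$ *groups*, each with $1/(2R)\le\delta\le2/R$. Let $\tilde\pi_J$ be the posterior of $x_J$ computed under $Q_J$. Below, probabilities over the data always refer to the true model.

**Lemma 4.** *With probability $1-o(1)$, the following holds for every group $J$ and all measurable functions $\theta_j=\theta_j(v_j)$ with $|\theta_j|\le1$:*
$$\log\mathbb E_{\tilde\pi_J}\exp\Big(\sum_{j\in J}\theta_j\Big)\le\sum_{j\in J}\mathbb E_{\tilde\pi_J}[\theta_j+3\theta_j^2].$$

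*Proof.* Relative to the prior, $\tilde\pi_J$ has density proportional to $e^{H(z)}$, where
$$H(z)=\sum_i\phi_i(a_i^Tz),\qquad\phi_i(g)=\log\cosh(t_ig)-\frac{g^2}{2(1-\delta)},\qquad t_i=\frac{y_i}{1-\delta}.$$

*Step 1: bounds on the data.* Let $\mathcal U$ consist of the vectors supported on $J$ whose blocks satisfy $\sum_j\|u_j\|_1^2\le1$. Each is a convex combination of $|J|$-sparse vectors supported on $J$ with norm at most one. With probability $1-o(1)$, for all groups, all $u\in\mathcal U$ and all sets $I$ of samples,
$$\max_i(y_i+\|a_i\|_\infty)\le C\sqrt\ell,\qquad\sum_{i\in I}(a_i^Tu)^2\le C(|I|+\delta s)\ell,\tag{5}$$
$$\Big|\sum_i(y_i^2-1+\delta)(a_i^Tu)^2\Big|\le Cs\sqrt\delta\,\ell^2.\tag{6}$$
Indeed, (5) follows from Gaussian tail bounds, a union bound over submatrices, and convexity.

For (6), condition on $x$ and fix $|J|$-sparse unit vectors $u,u'$ supported on $J$. The variable $(y^2-1+\delta)(a^Tu)(a^Tu')$ has mean
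$$2(x^Tu)(x^Tu')+\delta u^Tu'=O(\delta).$$
Multiplying it by $\mathbf 1\{y\le C\sqrt\ell\}$ changes the mean by $O(1/n)$ and gives $\psi_1$-norm $O(\ell)$. Apply Bernstein's inequality with $t=C\delta s\ell$, take a union bound over supports and nets, and use $m\le s\ell$. The resulting bilinear bound extends to convex combinations.

*Step 2: second differences are small.* Fix two possible values $z,z'$ of $x_J$, and let $\Delta_j$ be the part of $z'-z$ in block $j$. Define
$$S_{jj'}=H(z+\Delta_j+\Delta_{j'})-H(z+\Delta_j)-H(z+\Delta_{j'})+H(z).$$
Put $g_i=a_i^Tz$ and $B_{ij}=a_i^T\Delta_j$. We have $z\in\frac32\sqrt\delta\,\mathcal U$, and $\sum_j\omega_j\Delta_j\in3s^{-1/2}\mathcal U$ for every unit vector $\omega$. Thus (5) gives
$$|B_{ij}|\le C\sqrt{\ell/s},\qquad\|B\|\le C\ell,\qquad\sum_ig_i^2\le C\delta s\ell^2.$$
The entrywise square of $B$ has Frobenius norm at most $C\sqrt\delta\,\ell^{3/2}$. Also $|\phi_i'''|\le C\ell^{3/2}$ and $|\phi_i''''|\le C\ell^2$. Taylor's theorem gives
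$$S_{jj'}=\sum_i\phi_i''(g_i)B_{ij}B_{ij'}+\frac12\sum_i\phi_i'''(g_i)\big(B_{ij}^2B_{ij'}+B_{ij}B_{ij'}^2\big)+O(m\ell^4/s^2).$$
The second and third terms define matrices of norm $O(\sqrt\delta\,\ell^4)$ and $O(\delta\ell^5)$. For the first term, write
$$\phi_i''(g_i)=\frac{y_i^2-1+\delta}{(1-\delta)^2}-t_i^2\tanh^2(t_ig_i).$$
By (6), the first part contributes $O(\sqrt\delta\,\ell^2)$ in norm.

For the second part, let $I=\{i:g_i^2>\sqrt\delta\}$, so that $|I|\le C\sqrt\delta\,s\ell^2$. The coefficient $t_i^2\tanh^2(t_ig_i)$ is at most $C\ell$ on $I$, and at most $C\sqrt\delta\,\ell^2$ off $I$. By (5), each set contributes $O(\sqrt\delta\,\ell^4)$.

Since $\delta\le2\ell^{-9}$, we conclude that $\|S\|=o(1)$, uniformly in $z,z'$. This remains true after deleting the diagonal.

*Step 3: two copies.* Let $\mathbb E_t$ refer to $\tilde\pi_J$ tilted by $\exp(t\sum_j\theta_j)$. Take two independent samples from this law, and condition on the unordered pair $\{v_j^+,v_j^-\}$ in each block.

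The samples are then $z^\sigma$ and $z^{-\sigma}$, where $z^\sigma$ has blocks $v_j^{\sigma_j}/\sqrt s$. The tilt cancels, so $\sigma$ has law proportional to
$$\exp\big(H(z^\sigma)+H(z^{-\sigma})\big).$$
This law is symmetric. Up to conjugation by $\mathrm{diag}(\sigma)$, its matrix $W$ in Lemma 1 is a quarter of the sum of two matrices from Step 2, with diagonals deleted.

Apply Lemma 1 with coefficients $\psi_j(v_j^+)-\psi_j(v_j^-)$, for arbitrary bounded functions $\psi_j$. Averaging over the pairs gives
$$\mathrm{Var}_t\Big(\sum_j\psi_j\Big)\le2\sum_j\mathrm{Var}_t(\psi_j)\le2\sum_j\mathbb E_t\psi_j^2.\tag{7}$$

*Step 4: integration.* Let $A(t)=\sum_j\mathbb E_t\theta_j^2$. By (7) and Cauchy–Schwarz,
$$A'(t)=\mathrm{Cov}_t\Big(\sum_j\theta_j^2,\sum_j\theta_j\Big)\le2A(t).$$
By (7) again, the second derivative of $\log\mathbb E_0\exp(t\sum_j\theta_j)$ is at most $2e^{2t}A(0)$. Integrating twice over $[0,1]$ proves the lemma. ∎

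Call a law of $v$ *diffuse* if every vector $\theta$ with $\|\theta\|_\infty\le1/60$ satisfies
$$\mathbb P\Big(\theta^Tv>p\sum_t(\theta_t+60\theta_t^2)+\frac{\kappa}{1000}\Big)\le\eta.\tag{8}$$
The prior is diffuse, by (4) and the Chernoff bound.

**Lemma 5.** *With probability at least $0.94$, the true posterior $\pi$ is diffuse and satisfies $\|\mathbb E_\pi x\|\le C/\ell$.*

*Proof.* Write $\pi_J$ and $\pi_j$ for the marginals of $\pi$ on a group and on a block. Put
$$d_J=D_2(\pi_J\|\tilde\pi_J),\qquad\Gamma=\sum_{\text{groups }J}d_J+\sum_{j=1}^s\mathrm{KL}(\pi_j\|\mu).$$
Let $\Psi$ be the likelihood ratio of the data marginals of $P_J$ and $Q_J$. By Jensen's inequality and $\mathbb E\log\Psi\ge0$,
$$D_2(P_J\|Q_J)=\log\mathbb E[\Psi e^{d_J}]\ge\mathbb Ed_J .$$
Lemma 3 therefore bounds the expectation of the first sum by $Cm/b+1$.

For the second sum, take a set $J_0$ of $\lceil61s/b+2\ell\rceil$ blocks. Independence and symmetry of the blocks, followed by Lemma 3, give
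$$\sum_jI(v_j;\mathcal Y)\le\frac{s}{|J_0|}I(x_{J_0};\mathcal Y)\le C(m/b+\ell^2).$$
Recall that $m/b\le2cK$. For small $c$, Markov's inequality gives $\Gamma\le\kappa/2000$ with probability at least $0.95$. Assume this and the event of Lemma 4.

Fix a group $J$, with all sums below over $j\in J$. For functions with $|\theta_j|\le1/2$, Cauchy–Schwarz and Lemma 4 give
$$\log\mathbb E_\pi e^{\sum\theta_j}\le\frac{d_J}2+\sum\mathbb E_{\tilde\pi_J}[\theta_j+6\theta_j^2].\tag{9}$$
Applying (9) to $-\psi_j$ and using Jensen's inequality gives
$$\sum\mathbb E_{\tilde\pi_J}[\psi_j-6\psi_j^2]\le\frac{d_J}2+\sum\mathbb E_\pi\psi_j .\tag{10}$$
Now let $|\theta_j|\le1/30$ and $\psi_j=\theta_j+30\theta_j^2$. Then $\psi_j-6\psi_j^2\ge\theta_j+6\theta_j^2$ and $e^{\psi_j}-1\le\theta_j+34\theta_j^2$. Combining (9), (10) and the variational inequality for KL yields
$$\log\mathbb E_\pi e^{\sum\theta_j}\le d_J+\sum\mathrm{KL}(\pi_j\|\mu)+\sum\mathbb E_\mu[\theta_j+34\theta_j^2].$$
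Apply this to the block contributions to $\theta^Tv$, where $\|\theta\|_\infty\le1/60$. By (4) and Hölder's inequality across the $R$ groups,
$$R\log\mathbb E_\pi e^{\theta^Tv/R}\le\Gamma+p\sum_t(\theta_t+60\theta_t^2).$$
Markov's inequality proves (8). Finally, Pinsker's inequality and $s\ge K\ell^2$ give
$$\|\mathbb E_\pi x\|\le\tfrac32b^{-1/2}+\sqrt{2\Gamma/s}\le C/\ell.\qquad∎$$

The last lemma constructs one set of decoys that works for all diffuse laws.

**Lemma 6.** *There is a set $\mathcal D\subset\mathcal S_+$ of size at most $e^{402\kappa}$, containing every $e_t$, with the following property. Put $h(q)=\max_{u\in\mathcal D}q^Tu$. If $h(q)>0$, then every diffuse law satisfies*
$$\mathbb P\big(q^Tx>h(q)/2\big)\le2\eta.$$

*Proof.* The set has two parts.

- Include the normalized indicators of all non-empty sets of at most $d_0=\lceil\kappa/\ell\rceil$ coordinates.
- Let $\beta$ have independent $\mathrm{Bernoulli}(100p)$ entries. Take $\lceil e^{401\kappa}\rceil$ points given by VC approximation for its law, with $S=\{\|\beta\|\le25\sqrt s\}$. The approximation error is less than $e^{-200\kappa}/4$. Include the normalizations of the non-zero points.

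Fix $q$. If it has at most $\kappa/p$ non-zero entries, set $\lambda=0$ and $\theta=0$. Otherwise, choose $\lambda>0$ so that the vector $\theta$ obtained by clipping $q/\lambda$ to $[-1,1]$ satisfies $p\|\theta\|^2=\kappa$.

Put $U=\{t:q_t>\lambda\}$ and $\bar\theta=p\sum_t\theta_t$. Then $p|U|\le\kappa$ and
$$q^Tv\le\lambda\,\theta^Tv+\sum_{t\in U}q_tv_t.\tag{11}$$
Apply (8) to $\theta/240$ and to $\mathbf 1_U/60$. With probability at least $1-2\eta$,
$$\theta^Tv\le\bar\theta+\kappa/2,\qquad\sum_{t\in U}v_t\le3\kappa .$$
We show that each term of (11) is then at most $\sqrt s\,h(q)/4$.

Since $0\le v_t\le1$, the second term is at most a sum of $3\kappa$ or fewer entries of $q$. Split these into sets of size at most $d_0$. The first part of $\mathcal D$ bounds the sum by
$$4\kappa h(q)/\sqrt{d_0}\le4\sqrt{\kappa\ell}\,h(q)\le\sqrt s\,h(q)/4.$$

For the first term, we may assume $\lambda(\bar\theta+\kappa/2)>0$. Change the Bernoulli means to $100p(1+\theta_t)$. Under this law, $\beta_t=0$ whenever $q_t\le-\lambda$, so $q^T\beta\ge\lambda\theta^T\beta$.

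The variable $\theta^T\beta$ has mean $100(\bar\theta+\kappa)$ and variance at most $200\kappa$. The mean and variance of $\|\beta\|^2$ are at most $300s$. By Chebyshev's inequality, the event
$$q^T\beta\ge100\lambda(\bar\theta+\kappa/2),\qquad\|\beta\|\le25\sqrt s$$
has probability at least $1/2$. The $D_2$ divergence of the changed law from the original is at most $200p\|\theta\|^2=200\kappa$. By Cauchy–Schwarz, the event has original probability at least $e^{-200\kappa}/4$.

One of the selected points therefore lies in this event. It follows that $h(q)\ge4\lambda(\bar\theta+\kappa/2)/\sqrt s$, as required. ∎

### C.2 Proof of Theorem 2

*Anchors.* The range of $G$ is connected, so the path leading to $x$ must also be hidden. Choose $M=\lceil e^\kappa\rceil$ anchors $u_1,\dots,u_M$ by VC approximation for the prior of $x$. Let $\iota$ be uniform on $\{1,\dots,M\}$ and independent of everything else. Since the prior is diffuse, Lemma 6 gives
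$$\mathbb P_\iota\big(q^Tu_\iota>h(q)/2\big)\le2\eta+C\sqrt{n/M}\le3\eta\tag{12}$$
whenever $h(q)>0$.

*The generative model.* For $u,u'\in\mathcal S_+$ and $t\in[0,1]$, let $\mathrm{arc}(u,u';t)$ be the normalization of $(1-t)u+tu'$. This lies in $\mathcal S_+$ and is 2-Lipschitz in $t$.

Divide $[0,1]^k$ into $N^k\ge e^{K/2}$ equal cubes, where $N=\lceil\sqrt{Lr}\rceil$. Label the cubes so that each decoy and each anchor has its own cube, and label the rest by $e_1$. On each cube, let $t(z)$ be $2N$ times the distance from $z$ to the boundary. On a cube labeled $u$, define
$$G_0(z)=\mathrm{arc}\big(e_1,u;\min\{2t(z),1\}\big).$$
Let $G=G_0$, except on the region $t(z)\ge1/2$ of the cube of $u_\iota$. There, set
$$G(z)=\mathrm{arc}\big(u_\iota,x;2t(z)-1\big).$$
Both maps are $8N$-Lipschitz. Precompose them with the map that clips $\sqrt k\,z/r$ to $[0,1]^k$, which sends $B^k(r)$ onto the cube. The resulting Lipschitz constant is at most $8N\sqrt k/r\le L$.

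Thus $G_0$ does not depend on $(x,\iota)$, and $\mathrm{Range}(G)$ is $\mathrm{Range}(G_0)$ together with the arc from $u_\iota$ to $x$. Fix a measurable tie-breaking rule for $G_0$. Let the projection for $G$ return the same answer whenever that answer is still optimal.

*The calls reveal nothing.* Run the algorithm on the true data, but answer its calls using $G_0$. Condition on its internal randomness and on data satisfying Lemma 5. Its calls and output are now fixed, while $x\sim\pi$ and $\iota$ is uniform.

An evaluation differs between $G$ and $G_0$ with probability at most $1/M\le\eta$. For a projection of $q$, there are two cases.

- If $h(q)\le0$, then every entry of $q$ is at most $h(q)$. Every $u\in\mathcal S_+$ satisfies $q^Tu\le h(q)\|u\|_1\le h(q)$.
- If $h(q)>0$, then Lemma 6 and (12) give $q^Tx\le h(q)/2$ and $q^Tu_\iota\le h(q)/2$, except with probability $5\eta$. Each point of the added arc is $\alpha x+\alpha'u_\iota$ with $\alpha,\alpha'\in[0,1]$. Its inner product with $q$ is therefore at most $h(q)$.

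Since $\mathcal D\subseteq\mathrm{Range}(G_0)$, the answer is unchanged in both cases. By a union bound, the runs with $G$ and $G_0$ coincide except with probability $5T\eta=o(1)$.

*The output is uncorrelated.* Let $\hat x_0$ be the output of the run with $G_0$, and let $|\hat x_0|$ be its entrywise absolute value. Since $x\ge0$, Lemma 5 gives
$$\mathbb E_\pi|x^T\hat x_0|\le|\hat x_0|^T\,\mathbb E_\pi x\le C/\ell .$$
By Markov's inequality, $|x^T\hat x|\le\ell^{-1/2}$ with overall probability at least $0.94-o(1)$. Averaging over $(x,\iota)$ yields a fixed instance on which this probability is at least $0.9$. ∎
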